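# Winner Determination in Multi-Unit Reverse Auctions with Free Disposal: A Randomized (ln m − 1.007 ln ln m + O(1))-Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a multi-unit combinatorial reverse auction, a buyer procures given quantities of $m$ items by accepting asks on bundles. Sandholm, Suri, Gilpin, and Levine showed that, with free disposal and without XOR-constraints, the cheapest purchase of $N$ units can be approximated within $1+\ln N$. Later work achieved $\ln m+\ln\ln m+O(1)$. In this paper we give a randomized polynomial-time algorithm for the same problem with ratio $\ln m-1.007\ln\ln m$ for all sufficiently large $m$. Prices and quantities may be arbitrary nonnegative rationals. This ratio is also below the classical bound $\ln m-\ln\ln m+O(1)$ for the single-unit case. We first show that a much simpler algorithm has expected ratio $\ln m-\ln\ln m+6$ in the multi-unit case, for every $m\ge2$.

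**Categories and Subject Descriptors:** F.2 [Theory of computation]: Analysis of algorithms and problem complexity; J.4 [Computer applications]: Economics

## 1. INTRODUCTION

Suppliers often price a bundle below the sum of its parts, and a combinatorial reverse auction lets a buyer benefit from this. Clearing such an auction is $\mathcal{NP}$-hard. With free disposal, however, Sandholm et al. [14, Proposition 2.3] proved that a greedy algorithm is within $1+\ln N$ of optimal, where $N$ is the total number of units bought (see also [8]).

The problem is a covering integer program with binary variables, and later work removed the dependence on $N$. If each ask contains at most $\Delta\le m$ items, knapsack cover inequalities [2] give ratio $O(\log\Delta)$ [13]. This was sharpened in [5] and [4], the latter reaching $\ln\Delta+\ln\ln\Delta+O(1)$. In the single-unit case, which is SET COVER, ratio $\ln m-\ln\ln m+O(1)$ is due to Slavík [16] for equal prices. For general prices it follows from the reduction of Cygan et al. [6]. For any fixed $c<1$, ratio $c\ln m$ is $\mathcal{NP}$-hard [9, 7], so the remaining room is in the lower-order terms.

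In this paper we lower the coefficient of $\ln\ln m$ to $-1.007$. The best published coefficients we know of are $+1$ in the multi-unit case and $-1$ in the single-unit case. Our bound is in terms of $m$, so the bounds in terms of $\Delta$ remain better when all asks are small.

We use several existing ideas. Accepting the large coordinates of a fractional solution, and turning a failed rounding attempt into a cutting plane, go back to [2]. Sampling followed by repair is used in [4]. Lemma 3.1 is a variant of the container method [1, 15], which has been applied to exact algorithms in [17, 12].

We first define the problem and give the simple algorithm. We then prove two lemmas about random samples and use them in the main algorithm.

## 2. MULTI-UNIT REVERSE AUCTIONS

### 2.1 The Problem

**Definition 1.** *A buyer needs $u_i>0$ units of each item $i\in\{1,\dots,m\}$. Ask $j\in\{1,\dots,n\}$ offers $\lambda_j^i\ge0$ units of each item $i$, at total price $p_j\ge0$. All numbers are rational and written in binary. The* winner determination problem with free disposal *(BMUCRAWDP in [14]) is*
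$$\min\sum_jp_jx_j\quad\text{s.t.}\quad\sum_j\lambda_j^ix_j\ge u_i\ \ (i=1,\dots,m),\qquad x_j\in\{0,1\}.$$

**Theorem 2.1.** *There are a constant $m_0$ and a randomized polynomial-time algorithm with the following property. On every feasible instance with $m\ge m_0$, it returns a feasible solution, and with probability at least $2/3$ the solution costs at most $(\ln m-1.007\ln\ln m)\,OPT$.*

Infeasibility and the case $OPT=0$ are easy to detect. Otherwise, let $p^*$ be the least price such that the asks of price at most $p^*$ form a feasible solution. Then $p^*\le OPT\le np^*$. Put $\eta=1/(100m)$. By trying polynomially many scalings of the prices, we may assume
$$(1+\eta)^{-3}\le OPT\le(1+\eta)^{-2}.$$
We delete asks of price above 1 and fix an optimal set of asks $O$.

Whenever an algorithm guesses, it runs every choice within the time bound and returns the cheapest feasible outcome. Accepting all asks is the fallback. It therefore suffices to analyze the correct guess.

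A set of asks *covers* item $i$ if it offers at least $u_i$ units of it. For a vector $w$, we write $w(S)=\sum_{j\in S}w_j$.

### 2.2 Fractional Solutions

An inequality $w\cdot y\ge1$ with $w\ge0$ is *valid* if, for some item, every set $S$ covering that item has $w(S)\ge1$. A vector $y\ge0$ is *admissible* if it satisfies all valid inequalities and $p\cdot y\le1$. The admissible vectors form a convex set. The next lemma is a standard use of the ellipsoid method [10, 3].

**Lemma 2.2.** *The following can be done in polynomial time.*

*(a) Given $c\ge0$ with $p\cdot c\le1/(1+\eta)$, find a valid inequality violated by $c$, or certify that $(1+\eta)c$ is admissible.*

*(b) Given an explicit linear system in $\xi$ and auxiliary variables, whose solutions remain solutions when $\xi$ increases, find a solution with $\xi$ admissible, or certify that none has $\xi=\mathbf 1_O$.*

PROOF. (a) For each item, use the ellipsoid method to seek $w\in[0,1]^n$ with $w\cdot c\le1/(1+\eta)$ and $w(S)\ge1$ for all covers $S$. Separate with the fully polynomial approximation scheme for minimum knapsack [11], run with ratio $1+\eta/2$. If it finds no cover with $w(S)<1$, then $(1+\eta/2)w$ gives a valid inequality violated by $c$. If the system is empty for every item, then $(1+\eta)c$ is admissible, since truncating coefficients at 1 preserves validity.

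(b) Add $\xi\ge0$, $p\cdot\xi\le1/(1+\eta)$, and all valid inequalities. These hold for $\mathbf 1_O$. Run the ellipsoid method with (a) as oracle. If it reaches a certified solution, multiply $\xi$ by $1+\eta$. □

We also use *basic completion*. Given $r$ items, solve the relaxation $0\le x\le1$ of Definition 1 for those items alone. A basic optimum has at most $r$ fractional coordinates. Rounding them up covers the $r$ items at cost at most $1+r\max_jp_j$.

### 2.3 Replacing Items by Tests

Suppose that a set $K$ of asks does not cover item $i$. The *size* of $j\notin K$, relative to $K$, is
$$\rho_{ij}=\min\Big\{1,\ \lambda_j^i\Big/\Big(u_i-\sum_{l\in K}\lambda_l^i\Big)\Big\}.$$
A *test* $v$ is given by a vector $\alpha_v\in[0,1]^n$. It *survives* a set $X$ of asks if $\prod_{j\in X}(1-\alpha_{vj})\ge1/4$. In that case $\alpha_v(X)\le\ln4$.

**Lemma 2.3.** *Let $y$ be admissible, $s>0$, $Q=sy$, and $K=\{j:Q_j\ge1\}$. For each item $i$ not covered by $K$, one can construct at most $n+1$ tests, all zero on $K$, such that:*

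*(a) if $K\cup X$ does not cover $i$, one of them survives $X$;*

*(b) $\sum_ve^{-Q\cdot\alpha_v}\le20e^{-s}$;*

*(c) each has $\alpha_{vj}\ge\rho_{ij}$ for all $j\notin K$, except on a set $B$ with $Q(B)<2$.*

PROOF. Call $j\notin K$ *big* if $\rho_{ij}>1/2$ and *small* otherwise. Test 0 equals 1 on big asks and $\rho_{ij}$ on small asks.

Order the big asks of size below 1 by increasing size. Cut this list into blocks $B_1,B_2,\dots$ with $Q(B_v)<2$, and with $Q(B_v)\ge1$ for all but the last. Let $1-\zeta_v$ be the least size in $B_v$, so $0<\zeta_v<1/2$. Test $v\ge1$ equals 0 on $B_v$, 1 on the other big asks, and $\frac12\min\{1,\rho_{ij}/\zeta_v\}$ on small asks. This gives (c).

In (a), the sizes in $X\setminus K$ sum to less than 1, so $X$ has at most one big ask. If it has none, test 0 survives, because $1-z\ge4^{-z}$ on $[0,1/2]$. If it has one, lying in $B_v$, its small asks have total size below $\zeta_v$. Then $\alpha_v(X)<1/2$, and test $v$ survives.

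For (b), the inequality $\alpha_0\cdot y\ge1$ is valid. For $v\ge1$, let $w$ equal $1/2$ on $B_1\cup\dots\cup B_{v-1}$, 1 on the other big asks, and $\alpha_v$ elsewhere. Every cover $S$ of $i$ has $w(S)\ge1$:

- If $S$ has no big ask, use $w_j\ge\rho_{ij}$ on small asks.
- If $S$ has two big asks, or one with $w_j=1$, the claim is immediate.
- Otherwise its only big ask lies in an earlier block. Its small asks then have total size at least $\zeta_v$ and contribute at least $1/2$.

Hence $Q\cdot\alpha_v\ge Q\cdot w+(v-1)/2-2\ge s+(v-1)/2-2$. Finally, $1+e^2/(1-e^{-1/2})<20$. □

A *stratified sample* with marginals $Q$ is drawn as follows. The asks to be sampled are partitioned into strata $C$ with $Q(C)\le1$. Independently in each stratum, at most one ask is picked, ask $j$ with probability $Q_j$. Singleton strata give independent sampling. For any numbers $z_j\ge0$, the sample $X$ satisfies
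$$\mathbb E\prod_{j\in X}z_j=\prod_C\Big(1+\sum_{j\in C}Q_j(z_j-1)\Big)\le\exp\Big(\sum_jQ_j(z_j-1)\Big).\tag{1}$$
By Markov's inequality and $1-z\le e^{-z-z^2/2}$ on $[0,1]$,
$$\Pr[v\text{ survives }X]\le4\exp\Big(-Q\cdot\alpha_v-\frac12\sum_C\Big(\sum_{j\in C}Q_j\alpha_{vj}\Big)^2\Big).\tag{2}$$
In particular, if $y$ is admissible and each ask is accepted independently with probability $\min\{1,sy_j\}$, each item stays uncovered with probability at most $80e^{-s}$.

### 2.4 A Simple Algorithm

**Algorithm 2.1.**

1. Guess the most expensive ask $j^*\in O$. Let $\pi$ be its price, and delete all asks of higher price.
2. Find an admissible $y$ with $y_{j^*}\ge1$.
3. Put $s=\ln(80\max\{1,m\pi\})$, and accept each ask independently with probability $\min\{1,sy_j\}$.
4. Cover the remaining items by basic completion.

**Proposition 2.4.** *For $m\ge2$, Algorithm 2.1 has expected cost at most $(\ln m-\ln\ln m+6)\,OPT$.*

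PROOF. In expectation, Step 3 costs at most $\pi+(1-\pi)s$ and leaves at most $1/\pi$ items. So Step 4 costs at most 2 in expectation. Also,
$$(1-\pi)\ln(m\pi)=\ln m+(\ln\pi-\pi\ln m)+\pi\ln\tfrac1\pi\le\ln m-\ln\ln m-1+\tfrac1e,$$
and the right side is positive. The total is thus at most $\ln m-\ln\ln m+5.76$. Dividing by $OPT\ge(1+\eta)^{-3}$ adds less than $0.2$. □

This also gives a constant ratio for $m<m_0$, which accounts for the $O(1)$ in the title.

## 3. TWO LEMMAS ON RANDOM SAMPLES

From now on $m$ is sufficiently large, and "w.h.p." means with probability $1-o(1)$ as $m\to\infty$, uniformly over instances. Put
$$t=\lceil\ln m\rceil,\quad h=\lfloor t^{1/500}\rfloor,\quad L=\ln h,\quad\delta=L^{3/2}/t,\quad\varepsilon=h^{-21},\quad d=h^{243}.$$
Thus $\ln t=(500+o(1))L$ and $\ln(1/\varepsilon)=21L$.

### 3.1 Containers

Let $V$ be a finite set with weights $\nu\ge0$ and $\nu(V)\le1$. For a sequence $\sigma$, write $\nu(\sigma)$ for the product of the weights of its entries. Suppose that some subsets of $V$ are called *popular*, and that subsets of popular sets are popular. A sequence is popular if its set of entries is.

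For $Z\subseteq V$, let $f_{Z,k}(\sigma)$ be the greatest length of a subsequence of $\sigma$ that has all entries in $Z$ and has no popular subsequence of length $k$.

**Lemma 3.1.** *Let $k,g,J$ be positive integers with $J\ge k(1+\varepsilon^{-1}\ln g)$. With $g(|V|+1)^{O(J)}$ operations and popularity queries, one can find $P\subseteq V$ and evaluate a rule that labels each $S\subseteq P$, such that:*

*(a) if $\nu(Z\cap P)\le\varepsilon$, then $\sum_{\sigma\in V^d}\nu(\sigma)\varepsilon^{-f_{Z,k}(\sigma)}\le5^d\varepsilon^{-gk}$;*

*(b) there are at most $(|V|+1)^J$ labels, and the label of $S$ determines either an unpopular subset of $S$, or a* container *$C\supseteq S$ with $\nu(C)<1/g$;*

*(c) for $k'\ge J$, the popular sequences in $P^{k'}$ have total weight at most $(k'+1)^Jg^{J-k'}$.*

PROOF. Let $A\subseteq V$. A sequence in $A^k$ is *$A$-good* if it is popular. A shorter sequence $\tau$ is $A$-good if it is popular and the set
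$$B(\tau)=\{v\in A:\tau v\text{ is not }A\text{-good}\}$$
has weight at most $\varepsilon\nu(A)$. Call $A$ *rich* if $\nu(A)\ge1/g$ and the empty sequence is $A$-good.

We first describe the labeling, assuming that it never meets a rich set. Start with $A=P$. If $\nu(A)<1/g$, stop with container $A$. Otherwise begin a pass with $\tau$ empty, and maintain that $\tau$ is not $A$-good:

- If $\tau$ is unpopular, stop with its set of entries.
- Otherwise $|\tau|<k$ and $\nu(B(\tau))>\varepsilon\nu(A)$. If $S$ meets $B(\tau)$, write down their first common element, append it to $\tau$, and continue the pass.
- If $S$ misses $B(\tau)$, write $\bot$, replace $A$ by $A\setminus B(\tau)$, and repeat with the new $A$.

Always $S\subseteq A$. There are at most $1+\varepsilon^{-1}\ln g$ passes, each writing at most $k$ symbols. The label is the written string, padded to length $J$. It determines the whole run, which gives (b).

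To find $P$, start with $P=V$ and explore all possible strings. If a pass would start with a rich $A$, remove $A$ from $P$ and restart. The removed sets are disjoint, so there are at most $g$ of them.

For (a), consider sequences in $Z^r$ with no popular subsequence of length $k$. Scan such a sequence, keeping an initially empty $A$-good sequence $\tau_A$ for each removed set $A$. Append an entry $v\in A$ to $\tau_A$ if the result is $A$-good. Reject all other entries, including those in $P$.

No $\tau_A$ reaches length $k$, so at least $r-gk$ entries are rejected. Given the earlier entries, the values that would be rejected have weight at most $2\varepsilon$. There are $2^r$ patterns of rejections, so these sequences have total weight at most $2^r(2\varepsilon)^{r-gk}\le4^r\varepsilon^{r-gk}$. Summing over subsets of the $d$ positions bounds the sum in (a) by $\sum_r\binom dr4^r\varepsilon^{-gk}=5^d\varepsilon^{-gk}$.

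For (c), label the set of entries of a popular sequence. The run must end with a container. Each symbol is $\bot$ or the entry at one of the $k'$ positions, which gives $(k'+1)^J$ patterns. Fix a pattern and the entries it names. The other entries, at least $k'-J$ of them, then lie in a fixed set of weight below $1/g$. □

We use the lemma with two sets of parameters:
$$(k_0,g_0,J_0)=(h^{33},h^{209},h^{55}),\qquad(k_1,g_1,J_1)=(h^{10},h^{232},h^{32}).$$
Both satisfy the condition on $J$. Both have $gk=h^{242}$, so the bound in (a) is at most $(5e)^d<14^d$.

### 3.2 Surviving Tests

Tests do not survive independently. The next lemma shows how much of a bound like Lemma 3.1(a) passes to the survivors. For a probability distribution $\mu$ on tests, put
$$\bar\mu_j=\sum_v\mu_v\alpha_{vj},\qquad KL(\mu\|\nu)=\sum_v\mu_v\ln\frac{\mu_v}{\nu_v},$$
$$\mathrm{Err}_Q(\mu)=\sum_jQ_j\min\big\{|p_j-\bar\mu_j|,\ d(p_j-\bar\mu_j)^2\big\}.$$

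**Lemma 3.2.** *Let all prices be at most $\delta$. Let $V$ be a set of tests with positive weights $\nu$, and let $f$ satisfy $\sum_{\sigma\in V^d}\nu(\sigma)\varepsilon^{-f(\sigma)}\le15^d$. Let $X$ be a stratified sample with marginals $Q$, where $p\cdot Q\le t$. Then w.h.p. $p(X)=p\cdot Q+o(L)$, and every distribution $\mu$ on the tests that survive $X$ satisfies*
$$\frac{21L}{d}\,\mathbb E_{\sigma\sim\mu^d}f(\sigma)+Q\cdot\bar\mu\le KL(\mu\|\nu)+\mathrm{Err}_Q(\mu)+o(L).$$

PROOF. The variance of $p(X)$ is at most $\delta t=L^{3/2}$, so w.h.p. $|p(X)-p\cdot Q|\le L^{4/5}$. Put $z_j(\sigma)=e^{dp_j}\prod_{l=1}^d(1-\alpha_{\sigma_lj})$ and
$$Y=\sum_\sigma\nu(\sigma)\varepsilon^{-f(\sigma)}\Big(\prod_{j\in X}z_j(\sigma)\Big)\exp\Big(-\sum_jQ_j(z_j(\sigma)-1)\Big).$$
By (1), $\mathbb EY\le15^d$, so w.h.p. $Y\le16^d$.

Assume both events. If all entries of $\sigma$ survive, then $\prod_{j\in X}z_j(\sigma)\ge4^{-d}e^{dp(X)}$. Keep only the terms of $Y$ in the support of $\mu^d$, write their sum as an expectation under $\mu^d$, and apply Jensen's inequality. This gives
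$$\ln Y\ge-d\,KL(\mu\|\nu)+21L\,\mathbb Ef+dp(X)-d\ln4-\sum_jQ_j\big(e^{dp_j}(1-\bar\mu_j)^d-1\big).$$
For $y\le1$ we have $e^y-1\le y+\min\{|y|,y^2\}$. Take $y=d(p_j-\bar\mu_j)\le d\delta\le1$. The last sum is then at most $d\,(p\cdot Q-Q\cdot\bar\mu+\mathrm{Err}_Q(\mu))$. Divide by $d$. □

## 4. THE CLEARING ALGORITHM

We spend about $t-\ln(th^4)$ on sampling. This leaves on the order of $th^4$ items, too many for basic completion. If many groups of these items share asks, a greedy step finishes them cheaply. If not, the asks of $O$ lie in small containers, many of which can be guessed at once. Stratifying by those containers then makes the sample more efficient, by (2).

The remaining parameters are
$$H=\lceil L^2\rceil,\quad T=t/h^{89},\quad q=\lceil t/h^{56}\rceil,\quad\beta=1/(4th^{31}),$$
$$b=h^{244},\quad a=t-\lfloor\ln(th^4)\rfloor-b,\quad\Lambda=\lceil\ln(nm)\rceil.$$

**Algorithm 4.1.**

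1. Deal with the case that $O$ has an ask of price above $\delta$ (Section 4.1).
2. Search for admissible vectors and strata (Section 4.2).
3. Draw a sample of expected cost at most $a$ (Section 4.3).
4. Reweight, and draw a sample of expected cost at most $b$ (Section 4.4).
5. Cover the remaining items at cost $O(1)$ (Section 4.5).

We use the following Chernoff bounds for a sum $Y$ of independent $[0,1]$-valued variables. If $\mathbb EY\ge M$, then $\Pr[Y\le M/2]\le e^{-M/8}$. If $\mathbb EY\le M$, then $\Pr[Y\ge2M]\le e^{-M/3}$.

### 4.1 Expensive Asks

**Lemma 4.1.** *Given an admissible $y$ with $\sum_{j:y_j\ge2/t}p_jy_j\ge\delta$, one can w.h.p. find a feasible solution of cost at most $t-2\ln t$.*

PROOF. Accept each ask independently with probability $\min\{1,sy_j\}$, where $s=t+2\ln t$. The result is infeasible with probability at most $80/t^2$. Its expected cost is at most $s(1-\delta/2)\le t-2\ln t-1$. By Markov's inequality, its cost is at most $t-2\ln t$ with probability at least $1/t$. Repeat $t^2$ times. □

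If $O$ has an ask $j$ with $p_j>\delta$, we guess it, find an admissible $y$ with $y_j\ge1$, and apply the lemma. From now on we assume that $O$ has no such ask, and we delete all asks of price above $\delta$. An ask is *cheap* if its price is below $1/(th^{10})$.

### 4.2 The Search

The search maintains a set of *served* items, initially empty, and examines admissible *candidates* $x$. The following notions depend on the candidate.

Let $K_x=\{j:x_j\ge1/T\}$, and take sizes relative to $K_x$. An ask $j\notin K_x$ *touches* an item $i$ not covered by $K_x$ if $\rho_{ij}\ge1/H$. Any $H$ asks touching $i$ cover it together with $K_x$.

Given a set $D$ of asks, item $i$ is *hard* if all of the following hold:

- it is neither served nor covered by $K_x$;
- fewer than $H$ of the asks touching it are cheap or in $D$;
- the asks outside $K_x$ that do not touch it have $\sum_j\rho_{ij}x_j<1/4$.

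An ask is *ordinary* if it is not cheap and not in $K_x\cup D$. Start with $D=\emptyset$. While some ordinary ask touches more than $hm/t$ hard items, add it to $D$. Each item is counted at most $H$ times, so $|D|\le Ht/h$ and $p(D)=o(1)$.

With this $D$ fixed, call a set of items *popular* if more than $t^3$ ordinary asks each touch all of it. Write $f_0=f_{Z,k_0}$, where $Z$ is the set of hard items. We seek a candidate with
$$m^{-d}\sum_{\sigma\in\{1,\dots,m\}^d}\varepsilon^{-f_0(\sigma)}\le15^d.\tag{3}$$

Items become served through records. A *record* consists of a candidate $x$, an admissible $\xi$, and numbers $y_{\ell j}\ge0$ for $1\le\ell\le q$, with
$$\sum_jy_{\ell j}\le1,\qquad\sum_\ell y_{\ell j}\le\min\{\xi_j,2/T\}.$$
Let $c_{i\ell}$ be the sum of $y_{\ell j}$ over the asks touching $i$, and let $c_0=\beta g_0/4=h^{89}/(16T)$. Put
$$\varphi_i=\min\Big\{1,\sum_\ell(c_{i\ell}-c_0)^+\Big\}$$
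for hard items, and $\varphi_i=0$ for other items. The record serves the items with $\varphi_i\ge h^{-88}$.

**Proposition 4.2.** *In polynomial time one can w.h.p. find either a vector to which Lemma 4.1 applies, or at most $h^{88}$ records followed by a candidate satisfying (3).*

PROOF. We show that examining a candidate ends the search, produces a record serving at least $h^{-88}m$ new items, or separates the candidate from $\mathbf 1_O$.

*Trials.* Run $nm$ trials. Each draws $\Lambda^{20}$ items uniformly with replacement and applies Lemma 3.1, with parameters $(k_0,g_0,J_0)$, to their empirical distribution $\hat\nu$. Let $P'$ be the set of hard items in $P$. The trial is *positive* if $\hat\nu(P')>\varepsilon$. If no trial is positive, the search ends with $x$.

Suppose that (3) fails. Then $\sum_\sigma\hat\nu(\sigma)\varepsilon^{-f_0(\sigma)}$ has mean at least $15^d/2$, because $d$ random indices into the sample are distinct with probability at least $1/2$. This sum is at most $\varepsilon^{-d}$, so it exceeds $14^d$ with probability at least $\varepsilon^d\ge m^{-1/2}$. By Lemma 3.1(a), the trial is then positive. So the search wrongly ends at $x$ with probability at most $e^{-n\sqrt m}\le e^{-\Lambda^2}$.

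*Accuracy.* Except with probability $e^{-\Lambda^2}$, a trial has two properties:

1. Each ordinary ask touches hard items of $\hat\nu$-weight at most $2h/t$.
2. For every $y\ge0$ with all $\sum_jy_{\ell j}\le1$, the empirical and true means of $\varphi$ differ by at most $3/t^2$.

Indeed, by Hoeffding's inequality, each vector $(y_{\ell j})_j$ can be replaced by an average of $\Lambda^8$ unit or zero vectors while changing every $c_{i\ell}$ by at most $t^{-3}$. So each $\varphi$ is uniformly within $t^{-2}$ of one of at most $(n+1)^{q\Lambda^8}\le e^{2\Lambda^{10}}$ fixed functions. The empirical mean of a fixed $[0,1]$-valued function errs by more than $t^{-2}$ with probability at most $2e^{-2\Lambda^{16}}$. A union bound, which also includes one indicator function per ask, gives both properties.

*Guesses.* Take a positive trial. Give each ordinary ask $j$ the label of the set $S_j$ of items of $P'$ that it touches. If a label determines a container, its asks form one *class*. Otherwise the label belongs to at most $t^3$ ordinary asks, and each of them forms a singleton class.

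Enumerate all sequences $G_1,\dots,G_q$ of classes, allowing repetitions. There are $\exp(O((t/h)\ln\Lambda))=e^{O(\Lambda)}$ of them. For each, apply Lemma 2.2(b) to the following system in $\xi$, $y_{\ell j}\ge0$ for $j\in G_\ell$, and $w_{i\ell j}\ge0$ for $j\in G_\ell$ and $i\in S_j$:
$$\sum_\ell y_{\ell j}\le\xi_j,\quad\sum_jy_{\ell j}=1,\quad w_{i\ell j}\le y_{\ell j},\quad\sum_i\hat\nu_iw_{i\ell j}=\beta y_{\ell j},\quad\sum_{\ell,j}w_{i\ell j}\le1.\tag{4}$$

*Case 1: some guess yields a solution.* Call $j$ *heavy* if $\xi_j\ge2/T$. Suppose that heavy asks carry at least half of $\sum_{\ell,j}y_{\ell j}=q$. Then they contribute at least $q/(2th^{10})\ge\delta$ to $p\cdot\xi$, and Lemma 4.1 applies.

Otherwise set $y$ and $w$ to zero on heavy asks. This gives a record. It also clears every singleton class, so for each $\ell$ the numbers $w_{i\ell}=\sum_jw_{i\ell j}$ vanish outside a set of $\hat\nu$-weight below $1/g_0$. Since $w_{i\ell}\le c_{i\ell}$ and $\sum_\ell w_{i\ell}\le1$,
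$$\sum_i\hat\nu_i\varphi_i\ge\sum_{i,\ell}\hat\nu_i(w_{i\ell}-c_0)^+\ge\frac{q\beta}2-\frac{qc_0}{g_0}=\frac{q\beta}4\ge\frac{h^{-87}}{16}.$$
The true mean of $\varphi$ is therefore at least $2h^{-88}$. As $\varphi\le1$, the record serves at least $h^{-88}m$ new items.

*Case 2: no guess yields a solution.* We claim that the ordinary asks of $O$ touch less than half of $P'$ by weight. Suppose not, and assign each touched item of $P'$ to one such ask touching it. There are at most $th^{10}$ ordinary asks in $O$, so those receiving weight below $\beta$ receive at most $\varepsilon/4$ in total. The others receive at least $\varepsilon/4$ in total and at most $2h/t$ each. So there are at least $\varepsilon t/(8h)\ge q$ of them.

Take $q$ of them, $j_1,\dots,j_q$, and guess their classes. Then (4) has a solution with $\xi=\mathbf 1_O$: put $y_{\ell j_\ell}=1$, and let $w$ be the assignment, scaled down to weight $\beta$ per ask. This contradiction proves the claim.

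Let $N_i$ consist of the asks outside $K_x$ other than the ordinary asks touching $i$. Put
$$\psi(z)=\frac1{\hat\nu(P')}\sum_{i\in P'}\hat\nu_i\sum_{j\in N_i}\rho_{ij}z_j.$$
Since $O$ covers every item, the claim gives $\psi(\mathbf 1_O)\ge1/2$. The definition of a hard item gives $\psi(x)\le1/4+H/T<1/3$.

*Generating candidates.* Run the ellipsoid method from a ball containing $[0,2]^n$. At a center $c$, first check $c\ge0$ and $p\cdot c\le1/(1+\eta)$, and then apply Lemma 2.2(a). If no cut results, examine $x=(1+\eta)c$. In Case 2, cut with $\psi\ge1/2$.

Every cut retains the box $\mathbf 1_O+[0,\eta/(4n)]^n$. By the volume bound, after polynomially many steps the search ends or finds a record. After each record, restart the ellipsoid. There are at most $h^{88}$ records and $e^{O(\Lambda)}$ trials in all, so the total failure probability is $o(1)$. □

### 4.3 The First Sample

Let the records be $(x^r,\xi^r,y^r)$ for $r=1,\dots,R$, and let $x$ be the final candidate. Unless stated otherwise, the set $D$ and the words touch, hard, ordinary, and popular now refer to $x$. Put
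$$Q=T\sum_{r=1}^R(x^r+\xi^r)+(a-2RT)\,x.$$
Since $a-2RT\ge T$, the vector $Q/a$ is admissible, and $K=\{j:Q_j\ge1\}$ contains $K_x$ and every $K_{x^r}$.

Accept $K$, build the tests of Lemma 2.3 with $s=a$, and then reset $Q$ to zero on $K$. We have
$$p(K)+p\cdot Q\le a,\qquad Q\cdot\alpha_v\ge a-3\ \text{ for every test }v.\tag{5}$$
A test is served, hard, or touched when its item is. A set of tests is popular when its set of items is.

Independently assign each ask with $Q_j>0$ to at most one group $(r,\ell)$, choosing that group with probability $Ty^r_{\ell j}/Q_j$. These probabilities sum to at most 1. Split each group $G$ into at most $2Q(G)+1$ strata by merging strata as long as possible. Unassigned asks form singleton strata. Accept a stratified sample $X_1$ with marginals $Q$.

Let $V_1$ be the set of tests that survive $X_1$. If it is empty, all items are covered. Otherwise put $W=Lth^4e^b$, so that $W\ge Lme^{-a}$, and give each $v\in V_1$ the weight $\nu^1_v=1/W$.

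**Lemma 4.3.** *W.h.p., $p(K\cup X_1)\le a+o(L)$, $|V_1|\le W$, at most $h^{-20}W$ tests of $V_1$ are served, and every distribution $\mu$ on $V_1$ satisfies*
$$\frac{21L}d\,\mathbb E_{\mu^d}f_0\le KL(\mu\|\nu^1)+\mathrm{Err}_Q(\mu)+o(L).\tag{6}$$

PROOF. By (2) and Lemma 2.3(b), $\mathbb E|V_1|\le80me^{-a}$. This gives the bound on $|V_1|$.

Put $\nu_v=e^{a-Q\cdot\alpha_v}/(20m)$. The tests of one item have total weight at most $1/m$, so (3) lets us apply Lemma 3.2 for any fixed strata. This gives the cost bound. It also gives (6), because
$$KL(\mu\|\nu)=KL(\mu\|\nu^1)+Q\cdot\bar\mu+\ln(20me^{-a}/W),$$
and the last term is negative.

Now let $v$ be a test of an item $i$ served by record $r$. For the rest of the proof, touching and $c_{i\ell}$ refer to that record. Fewer than $H$ asks touching $i$ lie in $K$, and each has $Ty^r_{\ell j}\le2$. Sizes can only grow when $K_{x^r}$ is enlarged to $K$. So by Lemma 2.3(c), the other touching asks have $\alpha_{vj}\ge1/H$, apart from a set of $Q$-weight below 2.

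Take $\ell$ with $c_{i\ell}>c_0$. The sum of $Q_j\alpha_{vj}$ over group $(r,\ell)$ has mean at least
$$(Tc_{i\ell}-2H-2)/H\ge Tc_{i\ell}/(2H).$$
The $Q$-weight of the group has mean at most $T$. By the Chernoff bounds, except with probability $e^{-h}$, every such group has sum at least $Tc_{i\ell}/(4H)$ and at most $5T$ strata. In that event, Cauchy–Schwarz gives
$$\frac12\sum_C\Big(\sum_{j\in C}Q_j\alpha_{vj}\Big)^2\ge\sum_{\ell:c_{i\ell}>c_0}\frac{Tc_{i\ell}^2}{160H^2}\ge\frac{Tc_0\varphi_i}{160H^2}\ge\frac h{2560H^2}.$$
By (2), $v$ survives with probability at most
$$4e^{-Q\cdot\alpha_v}\big(e^{-h}+e^{-h/(2560H^2)}\big)\le h^{-21}e^{-Q\cdot\alpha_v}.$$
Sum over the served tests and apply Markov's inequality. □

### 4.4 The Second Sample

Assume the conclusions of Lemma 4.3. Apply Lemma 3.1 to $(V_1,\nu^1)$ with parameters $(k_1,g_1,J_1)$. This takes polynomial time, since $J_1\ln W=O(h^{276})=o(t)$. Let $P$ be the resulting set, and let $P^*$ be its set of hard tests.

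We shift the marginals toward $P^*$ without losing much elsewhere. For $z$ with $0\le z\le Q/2$ and $p\cdot z\le b$, define
$$\gamma_v(z)=z\cdot(\alpha_v-p),\qquad\Phi(z)=\sum_{v\in V_1}\nu^1_v\kappa_ve^{-2\gamma_v(z)},$$
where $\kappa_v=h^{20}$ on $P^*$ and $\kappa_v=1$ elsewhere.

**Lemma 4.4.** *The minimum of $\Phi$ is at most $h^{10}$.*

PROOF. Suppose that a minimizer $z^*$ has $\Phi(z^*)>h^{10}$. Put $\mu_v=\nu^1_v\kappa_ve^{-2\gamma_v(z^*)}/\Phi(z^*)$. By first-order optimality, $z^*$ maximizes $z\cdot(\bar\mu-p)$ over the allowed $z$. Call this maximum $\theta\ge0$, and write $KL=KL(\mu\|\nu^1)\ge0$. The definition of $\mu$ gives
$$KL+2\theta=20L\,\mu(P^*)-\ln\Phi(z^*)\le20L\big(\mu(P^*)-\tfrac12\big)\le10L.\tag{7}$$
We show that $\mu$ violates (6).

*The left side of (6).* Let $G=\{v:\mu_v>h^{20}\nu^1_v\}$. The terms of $KL$ outside $G$ sum to at least $-1$, so $20L\,\mu(G)\le KL+1$. With (7), this gives $\mu(P^*\setminus G)\ge1/2-o(1)$.

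By Lemma 3.1(c), the probability that $\sigma\sim\mu^d$ has a popular subsequence of length $k_0$ inside $P^*\setminus G$ is at most
$$\binom d{k_0}h^{20k_0}(k_0+1)^{J_1}g_1^{J_1-k_0}\le(e/h^2)^{k_0}h^{O(J_1)}=o(1).$$
When there is no such subsequence, $f_0(\sigma)$ is at least the number of entries in $P^*\setminus G$. So the left side of (6) is at least $(10.5-o(1))L$.

*The right side of (6).* Let $B=\{j:\bar\mu_j>2p_j\}$, and let $z$ equal $Q/2$ on $B$ and zero elsewhere. If $p\cdot z>b$, scaling $z$ down to price $b$ would give $\theta\ge b$, contrary to (7). So $z$ is allowed, and
$$\sum_{j\in B}Q_j(\bar\mu_j-p_j)\le2\theta.$$

The vector equal to $(b/a)Q$ where $\bar\mu_j>p_j$, and zero elsewhere, is also allowed. Hence $\sum_jQ_j(\bar\mu_j-p_j)^+\le a\theta/b$. By (5), $Q\cdot(\bar\mu-p)\ge-3$, so $\sum_jQ_j|\bar\mu_j-p_j|\le2a\theta/b+3$. Outside $B$ we have $|\bar\mu_j-p_j|\le\delta$. Therefore
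$$\mathrm{Err}_Q(\mu)\le2\theta+d\delta\,(2a\theta/b+3)=2\theta+o(1).$$
By (7), the right side of (6) is at most $10L+o(L)$, a contradiction. □

The function $\ln\Phi$ is convex and Lipschitz, so we can compute an allowed $z$ with $\Phi(z)\le2h^{10}$ in polynomial time [10]. Write $\gamma_v=\gamma_v(z)$. Put
$$Q'_j=z_j+\frac{b-p\cdot z}a\,Q_j\ \text{ for }j\notin X_1,\qquad Q'_j=0\ \text{ for }j\in X_1.$$
Then $Q'\le Q$ and $p\cdot Q'\le b$. Accept an independent sample $X_2$ with marginals $Q'$. For $v\in V_1$, the bounds (5) and $\alpha_v(X_1)\le\ln4$ give
$$Q'\cdot\alpha_v\ge b+\gamma_v-2.\tag{8}$$

Call $v\in V_1$ *exceptional* if it lies in $P^*$, is served, or has $\gamma_v<-15L$. By Cauchy–Schwarz, the sum of $\nu^1_ve^{-\gamma_v}$ is at most $2h^5$ over $V_1$. In the same way, it is at most $2h^{-5}$ over $P^*$ and at most $2h^{-5}$ over the served tests. Over the tests with $\gamma_v<-15L$, it is at most $h^{-15}\Phi(z)\le2h^{-5}$.

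Recall that $We^{-b}=Lth^4$. By (2), (8), and Markov's inequality, w.h.p.
$$\text{at most }L^2th^9\text{ tests of }V_1\text{ survive }X_2,\text{ and at most }L^2t/h\text{ of these are exceptional.}\tag{9}$$

Let $f_1=f_{V_1\setminus P,k_1}$. By Lemmas 3.1(a) and 3.2, w.h.p. $p(X_2)\le b+o(L)$, and every distribution $\mu$ on these survivors satisfies
$$\frac{21L}d\,\mathbb E_{\mu^d}f_1+Q'\cdot\bar\mu\le KL(\mu\|\nu^1)+\mathrm{Err}_{Q'}(\mu)+o(L).\tag{10}$$

### 4.5 Finishing

Assume these events. A test is *alive* if its item is uncovered and it survives the set of all accepted asks. Every uncovered item has an alive test, and alive tests survive both $X_1$ and $X_2$.

Accept $D$. Then, as long as some unaccepted ask $j$ has
$$\sum_{v\text{ alive}}\big(\alpha_{vj}+\mathbf 1[j\text{ touches }v]\big)\ge k_1,$$
accept it. Each test contributes at most $H+3$ over this whole process. By (9), these asks cost at most $\delta(H+3)L^2th^9/k_1=o(1)$.

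**Lemma 4.5.** *After this step, the set $U$ of alive, hard, non-exceptional tests has $|U|\le t/h$.*

PROOF. Suppose not, and let $\mu$ be uniform on $U$. Note that $U\subseteq V_1\setminus P$.

The cost so far is at most $2t$, so fewer than $t^3$ ordinary asks have been accepted. If $k_1$ distinct tests of $U$ formed a popular set, an unaccepted ask would touch them all, contrary to the stopping rule. So $f_1(\sigma)$ is at least the number of distinct entries of $\sigma\in U^d$. Hence $\mathbb Ef_1/d\ge1-d/|U|=1-o(1)$.

The $j$th term of $\mathrm{Err}_{Q'}(\mu)$ is at most $Q'_j\big(dp_j^2+\min\{\bar\mu_j,d\bar\mu_j^2\}\big)$. We bound the parts separately:

- The terms $Q'_jdp_j^2$ sum to at most $d\delta b=o(1)$.
- The accepted asks have $\sum_j\bar\mu_j\le\ln4$, since the tests of $U$ are alive.
- Each unaccepted ask has $d\bar\mu_j\le dk_1/|U|\le h^{254}/t$.

By (8), and since $bh^{254}/t\le h^{-2}$,
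$$Q'\cdot\bar\mu-\mathrm{Err}_{Q'}(\mu)\ge(1-h^{254}/t)(b-15L-2)-2\ge b-15L-5.$$
On the other hand, $KL(\mu\|\nu^1)=\ln(W/|U|)\le b+5L+\ln L$. So (10) gives $21L-15L\le5L+o(L)$, a contradiction. □

PROOF. (of Theorem 2.1). If Lemma 4.1 is used, the cost is w.h.p. at most $t-2\ln t$. Otherwise, w.h.p. we reach the situation of Lemma 4.5 at cost $a+b+o(L)$. By (9), at most $L^2th^9\le t^2$ items are still uncovered. By the definition of a hard item, each is of one of three kinds.

1. *The item is hard or served.* By (9) and Lemma 4.5, there are at most $(L^2+1)t/h$ such items. Basic completion covers them at cost $1+o(1)$.

2. *The item is touched by $H$ asks that are cheap or in $D$.* Accepting at most $H$ cheap asks for each such item costs at most $HL^2/h=o(1)$ in total.

3. *The asks outside $K_x$ that do not touch the item have $\sum_j\rho_{ij}x_j\ge1/4$.* Draw each ask outside $K_x$ independently with probability $8x_j<1$, and accept those not yet accepted. For each such item, the non-touching asks drawn have sizes below $1/H$ and expected total size at least 2. The item therefore stays uncovered with probability at most $e^{-H/4}=o(t^{-2})$. By Chebyshev's inequality, the draw w.h.p. costs at most 9.

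So w.h.p. we obtain a feasible solution of cost at most
$$a+b+o(L)=t-\ln t-4L+o(L)=\ln m-(1.008-o(1))\ln\ln m.$$
Dividing by $OPT\ge(1+\eta)^{-3}$ adds $o(1)$. For $m\ge m_0$, the ratio is at most $\ln m-1.007\ln\ln m$. All steps take polynomial time. □

## 5. CONCLUSIONS

We showed that multi-unit reverse auctions with free disposal and without XOR-constraints can be cleared within $\ln m-1.007\ln\ln m$ of optimal in randomized polynomial time, for large $m$ and arbitrary rational prices and quantities.

The result is asymptotic. The threshold $m_0$ is enormous, and we did not optimize the constant $1.007$. Algorithm 2.1 has a slightly weaker guarantee but needs no such threshold. Determining the best achievable coefficient of $\ln\ln m$, and obtaining Theorem 2.1 deterministically, are natural next questions.
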